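# Approximating Bottleneck Labeled Cut Problems in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The min-max labeled *s*-*t* cut problem asks for a cut in an edge-colored graph whose heaviest color is as light as possible. For directed or undirected graphs with $n$ vertices, nonnegative weights and any number $q$ of colors, we give a randomized polynomial-time algorithm with approximation ratio $(\log n)^{O(\log\log n)}\log(2q)$. The previously published ratios that we know of are linear in $q$ or polynomial in $n$. The same guarantee holds for the min-max labeled versions of undirected multicut and 2CNF deletion. The algorithm rounds a lift-and-project relaxation of almost logarithmic depth, of which it builds only a part of polynomial size.

## 1 Introduction

Let $G=(V,E)$ be a directed graph on $n$ vertices, in which every arc has a nonnegative weight and one of $q$ colors. The *min-max weighted labeled s-t cut* problem (WL-min-max *s*-*t* cut) asks for a set $S$, with $s\in S$ and $t\notin S$, that minimizes the largest total weight of equally colored arcs leaving $S$. An undirected edge is treated as two opposite arcs.

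We allow, more generally, each arc $e$ to carry nonnegative rational weights $w_1(e),\dots,w_q(e)$, and we minimize
$$\mathrm{load}(S)=\max_i\sum_{e\text{ leaves }S}w_i(e).$$
This is the min-max robust cut problem with $q$ scenarios. Parallel arcs can be merged, so we assume $|E|\le n^2$.

Hassin, Monnot and Segev [7] studied the min-max labeled objective for paths, spanning trees, perfect matchings and cuts. For cuts they obtained only hardness results. We show that the cut problem can be approximated in polynomial time within a factor that is almost polylogarithmic.

### 1.1 Our results

**Labeled bottleneck *s*-*t* cut.** Previous work:

1. The problem is strongly NP-hard for two scenarios [1], and even for two colors [7].
2. The scenario version has no $\log^{1-\epsilon}q$-approximation unless NP has quasi-polynomial algorithms [8].
3. Adding up the $q$ weights gives a $q$-approximation, and thresholding the natural linear program gives ratio $O(\sqrt{|E|})$. We know of no published ratio that is subpolynomial in $n$ for arbitrary $q$.

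New results (Theorem 9):

1. There is a randomized polynomial-time algorithm with ratio $(\log n)^{O(\log\log n)}\log(2q)$.
2. For every fixed $0<\alpha<1$, ratio $(\log n)^{O(1/\alpha)}\log(2q)$ is achieved in randomized time $2^{O(\log^{1+\alpha}n)}$ times a polynomial in the input size.

We do not obtain a polylogarithmic ratio and polynomial time simultaneously.

**Other labeled bottleneck cut problems.** New results: both guarantees extend to undirected multicut and to 2CNF deletion, which contain multiway cut and edge bipartization, respectively (Corollary 11).

### 1.2 Related work

**Robust paths.** Li, Xu and Zhang [11] gave an $O(\log n\log q)$-approximation for min-max *s*-*t* path in quasi-polynomial time. Carlson, Makarychev and Mosenzon [5] proved a nearly matching lower bound. Our exponential-moment calculation on a tree is of the kind used in [11]. However, a path splits into two subproblems at a single vertex, and a cut has no such splitting. Also, a quasi-polynomial guarantee need not survive in polynomial time: for directed Steiner tree it does not, under a hypothesis on the complexity of satisfiability [3].

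**Lift-and-project.** Our relaxation multiplies constraints by linear forms, following Sherali and Adams [14] and Lovász and Schrijver [12]. Guruswami and Sinop [6] proposed computing only the part of a hierarchy that the rounding reads. Their running time has a factor $n^{O(1)}$ for each adaptive stage, and our rounding has almost $\log n$ stages. Section 4 avoids this product by minimizing a quadratic objective that keeps the solution stable. It uses periodic rebuilding in the manner of Bentley and Saxe [4], and the dyadic argument of Rademacher and Menshov.

**Smoothing and random shifts.** The rounding alternates maxima and minima of distance functions, by analogy with the regularization of Lasry and Lions [10]. Near-ties are controlled by exponential shifts, as in Miller, Peng, Vladu and Xu [13].

## 2 Arbitrary Number of Colors: A Relaxation Indexed by a Tree

Logarithms are binary. We assume that $n$ exceeds a large absolute constant, since smaller instances can be solved by enumeration. Fix an integer $2\le\kappa\le\log n$; the choice $\kappa=2$ will give polynomial time. Set
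$$L=\lceil\log n\rceil^3,\qquad \varepsilon=1/L,\qquad K=\lceil\log_\kappa\log n\rceil,\qquad P=L^{2K+6},\qquad \sigma_j=P^{-j}\quad(j\in\mathbb Z).$$
Let $D$ be the least integer with $\sigma_{D-2}\le n^{-4}$. Then $P\le n$, $D\le\log n$ and $P^D\le n^7$.

When a tree node of depth $j$ is under discussion, we write
$$r_k=\sigma_j/L^{2k+2}\quad(0\le k\le K),\qquad \beta=r_K/L^2 .$$
Note that $\sigma_{j+1}=\beta/L^2$.

**The linear program.** Consider a rooted tree of depth at most $D$. Every node other than the root carries a nonempty *cluster* $C\subseteq V$, and we use $C$ to name the node as well. Arcs keep their direction at nodes of even depth and are reversed at nodes of odd depth.

A node $\nu$ has variables $\mu_\nu$, $p_\nu(v)$ and $d_\nu(u,v)$ for $u,v\in V$. We omit the subscript when $\nu$ is clear. If the arc $e$ is directed from $u$ to $v$ at $\nu$, its *length* there is $\ell_\nu(e)=d_\nu(u,v)$. A set in place of a vertex denotes an average; for example, $d(C,v)=|C|^{-1}\sum_{u\in C}d(u,v)$.

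At every node we impose
$$0\le d(u,v)\le p(u)\le\mu,\qquad d(u,u)=0,\qquad d(u,u')\le d(u,v)+d(v,u'),$$
$$p(u)-d(u,v)=p(v)-d(v,u),\qquad \sum_e w_i(e)\ell(e)\le\mu\quad(1\le i\le q).$$
For every child $C$ of $\nu$ we impose
$$\mu_C=p_\nu(C),\qquad p_C(v)=d_\nu(C,v),\qquad d_C(u,v)\le d_\nu(v,u).$$
The root has $\mu=1$. It may also have linear *side constraints*, such as $p(s)=1$ and $p(t)=0$. Both $\mu$ and the arc lengths are nonincreasing down the tree.

**Lemma 1.** *Let $S$ be a random set with $\mathrm{load}(S)\le1$ always. Suppose that $p(v)=\Pr[v\in S]$ and $d(u,v)=\Pr[u\in S,\,v\notin S]$ satisfy the side constraints. Then the program is feasible for every tree.*

*Proof.* Fix an outcome $S$. At a node of even depth let $z$ be the indicator of $S$, and at odd depth that of its complement. Put $H_{\rm root}=1$ and $H_C=H_\nu z(C)$, where $z$ is taken at the parent $\nu$. The values
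$$\mu=H_\nu,\qquad p(v)=H_\nu z(v),\qquad d(u,v)=H_\nu z(u)(1-z(v))$$
satisfy all constraints except possibly the side constraints. Their expectations satisfy those too. □

**Closed trees.** At a node $\nu$, define
$$\Delta(u,v)=d(u,v)+d(v,u),\qquad \delta(u,v)=d(v,u)+\varepsilon d(u,v).$$
Then $\Delta$ is a pseudometric and $\delta\le\Delta\le L\delta$.

Each child $C$ is given an *offset* $a_C\in[0,4r_0]$. Its *score* at $v$ is
$$g(C,v)=a_C+p(C)-(1+\varepsilon)d(C,v)=p(v)+a_C-\delta(C,v).\tag{1}$$
Let $g^*(v)$ be the largest score of a child at $v$.

A tree, together with offsets, a feasible solution and sets $R_\nu\subseteq V$, is *closed* if $R_{\rm root}=V$ and every node $\nu$, of depth $j$, satisfies:

- **(C1)** $\mu_\nu\le\sigma_{j-2}$.
- **(C2)** If $j<D$ and $v\in R_\nu$, then $g^*(v)\ge p(v)+4r_K$.
- **(C3)** If $j<D$, $v\in R_\nu$ and $g(C,v)\ge g^*(v)-r_K$, then $v\in R_C$.

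We first round a closed tree, and then show how to find a small one.

## 3 Arbitrary Number of Colors: Rounding a Closed Tree

**The algorithm.** The input is a closed tree with at most $2^{L/2}$ nodes, and a threshold $\theta$.

1. For every node $\nu$ of depth $j$, draw $\zeta_\nu$ uniformly from $[0,\sigma_j/4]$. For each of its children $C$, draw an exponential variable $\xi_C$ of mean $\beta$. All draws are independent.
2. From the leaves upward, compute
$$F_\nu(v)=\zeta_\nu+\max\Big\{p_\nu(v),\ \max_C T_C(v)\Big\},$$
where $C$ ranges over the children of $\nu$ and
$$T_C(v)=a_C+\xi_C+p_\nu(C)-(1+\varepsilon)F_C(v).$$
3. Return $S=\{v:F_{\rm root}(v)\ge\theta\}$.

We analyze continuous draws. Truncating them to $n$ bits changes $S$ with exponentially small probability, because $\zeta_{\rm root}$ has density 4.

**Lemma 2** (cf. [13]). *Add independent exponential variables of mean $\beta$ to finitely many real numbers. The probability that more than $h$ of the sums lie within $\eta$ of the largest is at most $(\eta/\beta)^h$. The largest sum has density at most $1/\beta$.*

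*Proof.* Condition on the $(h+1)$-st largest sum $\tau$ and on which $h$ sums exceed it. These $h$ sums are then independent. By memorylessness, each is at most $\tau+\eta$ with probability at most $\eta/\beta$. This proves the first claim.

The density of each sum at $x$ is at most $1/\beta$ times the probability that it exceeds $x$. So the density of the maximum is at most $1/\beta$ times the probability that exactly one sum exceeds $x$. □

For a node $\nu$ of depth $j$ and a vertex $u$, let $\Gamma_\nu(u)$ consist of the children $C$ for which $g(C,u)+\xi_C$ is within $\sigma_{j+1}$ of its maximum. If there are more than $L$ such children, set $\Gamma_\nu(u)=\emptyset$ instead. By Lemma 2,
$$\mathbb E|\Gamma_\nu(u)|\le(1-L^{-2})^{-1}.\tag{2}$$

Call the outcome *regular* if this replacement never occurs and every $\xi_C$ is at most $L$ times its mean. By Lemma 2 and a union bound, the outcome is regular with probability at least $1-n^{-2}$.

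We always have $F_C\ge p_C=d_\nu(C,\cdot)$. In a regular outcome, (1) therefore gives
$$p_\nu(v)\le F_\nu(v)\le p_\nu(v)+\sigma_j/2.\tag{3}$$
Applying (3) at a child gives
$$g(C,v)+\xi_C-\sigma_{j+1}\le T_C(v)\le g(C,v)+\xi_C.\tag{4}$$

**Counting cut arcs.** Let $e$ be directed from $u$ to $v$ at a node $\nu$ of depth $j$. Call $e$ *long* at $\nu$ if $\ell_\nu(e)>\sigma_{j+1}$, and *short* otherwise. Let $I$ be the indicator of $0\le\theta\le2\sigma_{j-2}$. We define two counts $X_\nu(e,\theta)$ and $X'_\nu(e,\theta)$:

- If $j=D$, then $X=0$ and $X'=I$.
- If $j<D$ and $e$ is long, then $X=I$ and $X'=0$.
- Otherwise $X_\nu(e,\theta)=\sum_{C\in\Gamma_\nu(u)}X_C(e,\theta_C)$, and likewise for $X'$, where
$$\theta_C=\frac{a_C+\xi_C+p_\nu(C)+\zeta_\nu-\theta}{1+\varepsilon}.$$

**Lemma 3.** *In a regular outcome, if $u,v\in R_\nu$ and $F_\nu(v)\le\theta\le F_\nu(u)$, then $X_\nu(e,\theta)+X'_\nu(e,\theta)\ge1$.*

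*Proof.* We use induction from the leaves. By (3) and (C1) we have $I=1$, which settles the first two cases.

Let $j<D$ and let $e$ be short. By (C2) and (4), the maximum defining $F_\nu(u)$ is attained by a child $C$, and $C\in\Gamma_\nu(u)$. Since $T_C(v)\le\theta-\zeta_\nu\le T_C(u)$, we have
$$F_C(u)\le\theta_C\le F_C(v).$$
At $C$ the arc is directed from $v$ to $u$. So the induction hypothesis applies once we show $u,v\in R_C$.

By (4), $g(C,u)\ge g^*(u)-L\beta-\sigma_{j+1}$. The triangle inequality gives $g(C,v)\ge g(C,u)-2\sigma_{j+1}$. Moreover,
$$g^*(v)\le F_\nu(v)-\zeta_\nu+\sigma_{j+1}\le T_C(u)+\sigma_{j+1}\le g(C,u)+L\beta+\sigma_{j+1}.$$
As $L\beta+3\sigma_{j+1}\le r_K$, condition (C3) puts both $u$ and $v$ in $R_C$. □

**Lemma 4.** *For every node $\nu$ of depth $j$, every arc $e$ and every $\theta$,*
$$\mathbb E X_\nu(e,\theta)\le16P^3\ell_\nu(e)/\sigma_j,\qquad \mathbb E X'_{\rm root}(e,\theta)\le16n^{-4}.$$

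*Proof.* Put $\chi=(1+\varepsilon)/(1-L^{-2})$, so that $\chi^D\le2$. We claim that
$$\int\mathbb E X_\nu(e,\theta)\,d\theta\le2P^3\chi^{D-j}\ell_\nu(e),\qquad \int\mathbb E X'_\nu(e,\theta)\,d\theta\le2\chi^{D-j}\sigma_{D-2}.$$
In the first two cases this follows from $\int I\,d\theta=2\sigma_{j-2}=2P^3\sigma_{j+1}$.

In the third case, the functions $X_C(e,\cdot)$ and $X'_C(e,\cdot)$ are independent of $\zeta_\nu$ and of the shifts of the children of $\nu$. Changing variables from $\theta$ to $\theta_C$ costs a factor $1+\varepsilon$. The claim follows by induction from (2) and $\ell_C(e)\le\ell_\nu(e)$.

In the third case the counts depend on $\theta$ and $\zeta_\nu$ only through $\theta-\zeta_\nu$. Hence their expectations are at most $4/\sigma_j$ times these integrals. For a long arc, use $X\le1\le P\ell_\nu(e)/\sigma_j$. □

**Theorem 5.** *For every fixed $\theta$, with probability at least $1-1/n$ the outcome is regular and*
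$$\mathrm{load}(S)\le Q:=48DLP^6\ln(3qn^2).$$

*Proof.* By Lemma 4, except with probability $16n^{-2}$, every arc has $X'_{\rm root}(e,\theta)=0$. If the outcome is also regular, Lemma 3 gives $X_{\rm root}(e,\theta)\ge1$ for every arc leaving $S$.

Fix a color $i$, and for $A\subseteq E$ put
$$Y_\nu(A,\theta)=\sum_{e\in A}w_i(e)X_\nu(e,\theta).$$
It remains to bound $Y_{\rm root}(E,\theta)$.

Let $\nu$ have depth $j<D$. Condition on $\zeta_\nu$ and on the shifts of the children of $\nu$. Then $Y_\nu(A,\theta)$ is a constant, contributed by the long arcs, plus a sum of independent variables $Y_C(A_C,\theta_C)$. Each short arc belongs to at most $L$ of the sets $A_C$. By Lemma 4 and (C1), the conditional mean $\bar Y$ always satisfies
$$\bar Y\le\frac{16LP^3}{\sigma_{j+1}}\sum_e w_i(e)\ell_\nu(e)\le16LP^6=:B.$$

Let $\lambda=1/(3DB)$ and $\lambda_j=\lambda(1+1/D)^{D-j}$, so that $\lambda_jB\le1/D$. We claim that for all $A$ and $\theta$,
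$$\mathbb E\,e^{\lambda Y_\nu(A,\theta)}\le\exp\big(\lambda_j\,\mathbb E Y_\nu(A,\theta)\big).$$
At depth $D$ we have $Y_\nu=0$. At smaller depths, the induction hypothesis bounds the conditional expectation of $e^{\lambda Y_\nu}$ by
$$e^{\lambda_{j+1}\bar Y}\le1+\lambda_{j+1}\bar Y(1+\lambda_{j+1}B)\le1+\lambda_j\bar Y.$$
Taking expectations proves the claim.

At the root we obtain $\mathbb E e^{\lambda Y}\le3$, so $\Pr[Y>Q]\le1/(qn^2)$. A union bound over the colors completes the proof. □

## 4 Arbitrary Number of Colors: Finding a Closed Tree

The children that a node needs depend on the solution. Adding them introduces constraints, which change the solution and may call for other children.

We break this circle by sorting children into classes. A child that may serve many vertices must have a large cluster, and is replaced only after many distances have changed. Children with small clusters are replaced often, but serve few vertices. A quadratic objective bounds the total amount of change.

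### 4.1 The algorithm

Let $N_k=2^{\kappa^k}$ and $\rho=P^{-4}$. Each node $\nu$ has:

- a *population* $U_\nu\subseteq V$, which starts empty and only grows;
- an integer *capacity* $M_\nu\le n$, with $M_{\rm root}=n$;
- a *weight* $W_\nu=M_\nu^{3\kappa}\Lambda^{-j}$, where $j$ is its depth and $\Lambda=64^\kappa P^{17}$.

The children of a node of depth $j<D$ belong to classes $k=0,\dots,K_\nu$. Here $K_\nu\le K$ is the least $k$ with $N_k\ge M_\nu$. Clusters of class $k$ have size $b_k=\lceil M_\nu/N_k\rceil$, so those of the last class are singletons.

**Building class $k$ at $\nu$.** Mark all $v\in U_\nu$ with $p(v)\le\frac34\sigma_{j-1}$ as available. Repeat the following as long as possible: find an available vertex that has at least $b_k$ available vertices, itself included, within $\Delta$-distance $r_k/2$, and remove $b_k$ of these to form a cluster.

Each cluster becomes a new child with offset $4r_k$. Its capacity is $M_\nu$ if $k=0$, and $\min\{M_\nu,2b_{k-1}\}$ otherwise.

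**Visiting $\nu$ with a set $R$.** Set $R_\nu\leftarrow R$ and $U_\nu\leftarrow U_\nu\cup R$. If $\nu$ has depth $j<D$, continue as follows.

1. Each ordered pair $(u,v)\in U_\nu^2$ keeps a record of the three numbers $p(v)$, $d(u,v)$ and $d(v,u)$. Overwrite the record if it is missing, or if one of the numbers differs from its recorded value by more than $\sigma_{j+1}$. Each such event is a *tick* of the pair, at $\nu$.
2. Class $k$ is *due* if at least $(\rho b_k)^2$ ticks have occurred at $\nu$ since it was last built, or in total if it was never built. If some class is due, take the least such $k$. *Retire* all children of classes $k,\dots,K_\nu$, with their descendants, and build these classes anew.
3. Visit each unretired child $C$ that was not just created. If $C$ has class $k$, use the set
$$R_C=\{v\in R:\ \delta(C,v)\le4r_k,\ \text{ and }\ \delta(C',v)>2r_{k-1}\text{ for every cluster }C'\text{ of class }k-1\}.$$
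For $k=0$ the second condition is void.

**The main loop.** Start with the root alone. In round $t=1,2,\dots$ do the following.

1. Let $y_t$ minimize
$$f_t=\sum_{\nu\text{ unretired}}\frac{W_\nu}{M_\nu^2}\sum_{(u,v)\in U_\nu^2}\big(p_\nu(v)^2+d_\nu(u,v)^2+d_\nu(v,u)^2\big),$$
subject to the constraints of *all* nodes created so far, including retired ones. If the program is infeasible, report this and stop.
2. Visit the root with the set $V$, using the values $y_t$.
3. If no tick occurred in this round, return the unretired tree and $y_t$.

Step 1 is a convex quadratic program with rational data, which can be solved exactly in polynomial time [9].

### 4.2 Correctness

**Lemma 6.** *At every visit to a node $\nu$ of depth $j$,*
$$\text{(i)}\ \ p_\nu(v)\le\sigma_{j-1}/2\ \text{ for all }v\in R_\nu,\qquad \text{(ii)}\ \ \mu_\nu\le\sigma_{j-2},\qquad \text{(iii)}\ \ |U_\nu|\le M_\nu .$$

*Proof.* All three hold at the root. We use induction over visits in chronological order. Consider the visit to $\nu$ in round $t$, just after its step 2. We verify the claims for a child $C$ of class $k$ that is about to be visited.

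Let $t_k$ be the round in which class $k$ was last built. Call $v\in U_\nu$ *$k$-stale* if it joined $U_\nu$ after round $t_k$, or if at least $\rho b_k$ pairs $(u,v)$ have ticked after round $t_k$. If class $k$ was never built, all vertices of $U_\nu$ are $k$-stale.

Class $k$ is not due, and $a$ new vertices cause at least $a^2$ ticks. Hence fewer than $2\rho b_k$ vertices are $k$-stale.

If a pair has not ticked after round $t_k$, each of its numbers varies by at most $2\sigma_{j+1}$ over rounds $t_k,\dots,t$. The numbers of every pair lie in $[0,\sigma_{j-2}]$, and $\rho\sigma_{j-2}=\sigma_{j+2}$. So if $v$ is not $k$-stale, then over these rounds:

- **(a)** $\delta(C',v)$ varies by at most $4\sigma_{j+1}\le r_K$, for every cluster $C'$ of class $k$;
- **(b)** $p(v)$ varies by at most $2\sigma_{j+1}$, provided that $|U_\nu|\ge b_k$ in round $t_k$.

The same statements hold for the other classes.

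*Claim (i).* For $v\in R_C$, we have $p_C(v)=d(C,v)\le L\delta(C,v)\le4Lr_0\le\sigma_j/2$.

*Claim (ii).* Less than a $2\rho$ fraction of $C$ is $k$-stale. By (b),
$$\mu_C=p(C)\le\tfrac34\sigma_{j-1}+2\sigma_{j+1}+2\rho\sigma_{j-2}\le\sigma_{j-1}.$$

*Claim (iii).* Since $U_C\subseteq U_\nu$, it suffices to show $|U_C|\le2b_{k-1}$ when $k\ge1$. Class $k-1$ has not been built after round $t_k$, since this would have retired $C$.

Let $Z$ consist of the vertices of $U_C$ that are neither $k$-stale nor $(k-1)$-stale. Then $|U_C|\le|Z|+4\rho b_{k-1}$, so we may assume $|Z|\ge b_{k-1}$. All of $Z$ was in $U_\nu$ in round $t_{k-1}$, so (b) applies to class $k-1$.

Each $v\in Z$ belonged to $R_C$ in some round after $t_k$. By (i) at $\nu$ and by (b), it was marked available in round $t_{k-1}$. By (a), in that round it had $\delta(C',v)>r_{k-1}$ for every cluster $C'$ of class $k-1$. These clusters had $\Delta$-diameter at most $r_{k-1}$, so $v$ belonged to none of them. Thus all of $Z$ was still available when the building of class $k-1$ ended.

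Also by (a), every $v\in Z$ had $\delta(C,v)\le5r_k$ in round $t_k$. Hence $Z$ had $\Delta$-diameter at most $10Lr_k$ in round $t_k$.

Fix $v\in Z$. For all but fewer than $\rho b_{k-1}$ vertices $u\in Z$, the pair $(u,v)$ has not ticked after round $t_{k-1}$. In round $t_{k-1}$, these vertices satisfied
$$\Delta(u,v)\le10Lr_k+4\sigma_{j+1}\le r_{k-1}/2.$$
There are fewer than $b_{k-1}$ of them, or another cluster would have been formed. Therefore $|U_C|\le(1+5\rho)b_{k-1}\le2b_{k-1}$. □

**Lemma 7.** *The returned tree is closed.*

*Proof.* The last round has no tick. So it creates no node, and it visits every unretired node. Condition (C1) is Lemma 6(ii).

Let $\nu$ have depth $j<D$ and let $v\in R_\nu$. Every tick at $\nu$ makes the last class due, so no tick has occurred at $\nu$ since that class was built. At that time $v$ was in $U_\nu$, with
$$p(v)\le\sigma_{j-1}/2+2\sigma_{j+1}\le\tfrac34\sigma_{j-1}.$$
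Hence $\{v\}$ is a cluster. Its score at $v$ is at least $p(v)+4r_K$, which proves (C2).

Now suppose that $C$ has class $k$ and $g(C,v)\ge g^*(v)-r_K$. By (C2) and (1), $\delta(C,v)\le4r_k$. A cluster $C'$ of class $k-1$ with $\delta(C',v)\le2r_{k-1}$ would have score at least
$$p(v)+2r_{k-1}>g(C,v)+r_K,$$
which is impossible. So $v\in R_C$, proving (C3). □

### 4.3 Running time

**Theorem 8.** *The algorithm stops after $n^{O(\kappa)}$ rounds and creates $n^{O(\kappa)}$ nodes.*

*Proof.* **Weights.** A node $\nu$ has at most $N_k$ children of class $k$. Each has capacity at most $4M_\nu/N_k^{1/\kappa}$, and therefore weight at most $W_\nu/(N_k^3P^{17})$. Consequently,
$$\text{the children of classes }k,\dots,K_\nu\text{ have total weight at most }\frac{2W_\nu}{N_k^2P^{17}}.\tag{5}$$
In particular, the unretired subtree of $\nu$ always has total weight at most $2W_\nu$. Since $\nu$ contributes at most $3W_\nu\mu_\nu^2$ to the objective, we have $0\le f_t(y_t)\le6W_{\rm root}$.

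**Ticks pay for new nodes.** At a node $\nu$ of depth $j$, give each tick the *value* $W_\nu\sigma_{j+1}^2/M_\nu^2$, and give each child $C$ the *price* $6W_C\sigma_{j-2}^2$. Consider any $T\le2^{L-1}$ initial rounds in which the program is feasible. Let $\mathcal V$ be the total value of their ticks, and let $\Pi$ be the total price of the nodes they create.

The ticks that make class $k$ due have value at least $W_\nu\sigma_{j+1}^2/(P^8N_k^2)$. By (5), the resulting new children cost at most $12/P^3$ times this value. Each tick is counted at most once for each class. Hence
$$\Pi\le12(K+1)\mathcal V/P^3\le\mathcal V/P^2.\tag{6}$$

**The solution moves little.** Let $\Pi[a,b]$ be the total price of the nodes retired in rounds $a,\dots,b$. We claim that for $a<b$,
$$f_a(y_b-y_a)\le f_b(y_b)-f_a(y_a)+\Pi[a,b].\tag{7}$$

Constraints are never removed, so $y_b$ is feasible in round $a$. Since $f_a$ is a quadratic form minimized at $y_a$,
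$$f_a(y_b-y_a)\le f_a(y_b)-f_a(y_a).$$
It remains to show $f_a(y_b)\le f_b(y_b)+\Pi[a,b]$. Every term of $f_a$ whose node is unretired at the end of round $b$ also occurs in $f_b$.

Group the other nodes of $f_a$ by their highest ancestor $C$, possibly the node itself, that is retired by the end of round $b$. The parent of $C$, say of depth $j$, is visited in round $b$. By Lemma 6(ii) and the monotonicity of $\mu$, every node in the group has $\mu\le\sigma_{j-2}$ in $y_b$. The group has total weight at most $2W_C$, so it contributes at most the price of $C$ to $f_a(y_b)$. This proves (7).

**Movement pays for ticks.** The first two ticks of all pairs at a node have total value at most $2W_\nu\sigma_{j+1}^2$. Over all nodes this is at most $2W_{\rm root}+\Pi$.

Any later tick is caused by a number that changed by more than $\sigma_{j+1}$ between two rounds $a<b$, where $a$ is the round of the previous tick of that pair. The square of this number is a term of the objective throughout $[a,b]$, with coefficient $W_\nu/M_\nu^2$.

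Split $[a,b]$ into at most $2L$ dyadic intervals with disjoint interiors. By Cauchy–Schwarz, the value of the tick is at most $2L$ times the sum of the weighted squared increments of that number over these intervals. For a fixed term of the objective, no dyadic interval is used twice. So the later ticks have total value at most
$$2L\sum_{[a,b]\subseteq[1,T]\text{ dyadic}}f_a(y_b-y_a).$$
For the intervals of any one length, (7) telescopes to at most $6W_{\rm root}+2\Pi$. There are at most $L$ lengths. Therefore
$$\mathcal V\le2W_{\rm root}+\Pi+2L^2(6W_{\rm root}+2\Pi).$$
Together with (6), this gives $\mathcal V\le28L^2W_{\rm root}$.

Every tick has value at least $\Lambda^{-D}P^{-2D}$. So the number of ticks is at most
$$28L^2n^{3\kappa}\Lambda^DP^{2D}=n^{O(\kappa)},$$
where we used $D\le\log n$ and $P^D\le n^7$. Every round but the last has a tick, and $n^{O(\kappa)}=2^{O(\log^2n)}$ is much smaller than $2^{L-1}$. Hence the algorithm stops within $n^{O(\kappa)}$ rounds. Finally, a visit creates nodes only if it has a tick, and it then creates at most $(K+1)n$ of them. □

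## 5 Arbitrary Number of Colors: Cuts and Multicuts

Write
$$\Phi=(\log n)^{O(\lceil\log\log n/\log\kappa\rceil)}\log(2q).$$
Both $Q$ and $QP\log n$ are of this form. Running times below omit a fixed polynomial in the input size.

### 5.1 WL-min-max *s*-*t* cut

**Theorem 9.** *For every integer $2\le\kappa\le\log n$, there is a randomized algorithm that runs in time $n^{O(\kappa)}$ and, with probability at least $1-1/n$, finds an s-t cut whose load is at most $\Phi$ times the optimum.*

*Proof.* A cut of load zero can be detected by a reachability test. Otherwise, try all powers of two that could lie in $[\mathrm{OPT},2\,\mathrm{OPT})$. For each, divide the weights by it, run the following, and keep the best cut found.

Run the algorithm of Section 4 with the side constraints $p(s)=1$ and $p(t)=0$. For the correct guess, Lemma 1 shows that it never reports infeasibility. By Lemma 7 and Theorem 8, it returns a closed tree with $n^{O(\kappa)}\le2^{L/2}$ nodes.

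Round this tree with $\theta=3/4$. In a regular outcome, (3) gives $F_{\rm root}(s)\ge1$ and $F_{\rm root}(t)\le1/2$, so $S$ is an *s*-*t* cut. By Theorem 5, its load in the original weights is at most $2Q\cdot\mathrm{OPT}$. □

The two results stated in Section 1.1 follow by taking $\kappa=2$ and $\kappa=\lceil\log^\alpha n\rceil$.

### 5.2 Separating many pairs

A set *separates* two vertices if it contains exactly one of them.

**Theorem 10.** *Let a collection of vertex pairs be given. Suppose that some random set always has load at most $1$ and separates each given pair with probability at least $1/2$. Then, in time $n^{O(\kappa)}$ and with probability at least $1-1/n$, one can find $O(P\log n)$ sets, each of load at most $Q$, that together separate all the pairs.*

*Proof.* Find a closed tree under the side constraints $\Delta(u,v)\ge1/2$ for all given pairs $(u,v)$. Lemma 1 guarantees feasibility. Round the tree with $\theta$ drawn uniformly from $[0,2]$. All quantities below refer to the root.

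Let $\mathcal C(v)$ be the set of children with $\delta(C,v)\le5r_0$, and put
$$G(v)=\max_{C\in\mathcal C(v)}\big(g(C,v)+\xi_C\big).$$
In a regular outcome, every other child has $T_C(v)<p(v)$. So (C2) and (4) give
$$G(v)-\sigma_1\le F(v)-\zeta\le G(v).$$

For a given pair $(u,v)$, the sets $\mathcal C(u)$ and $\mathcal C(v)$ are disjoint, since a common member would imply $\Delta(u,v)\le10Lr_0<1/2$. Thus $G(u)$ and $G(v)$ are independent. By Lemma 2, they differ by at least $\beta/4$ with probability at least $1/2$.

If this happens and the outcome is regular, then $F(u)$ and $F(v)$ lie in $[0,2]$ and differ by at least $\beta/8$. By Theorem 5, the returned set therefore separates the pair and has load at most $Q$ with probability at least
$$\beta/40-1/n\ge1/P.$$
Repeat the rounding $\lceil4P\ln n\rceil$ times, and discard the sets of load above $Q$. A union bound over the pairs completes the proof. □

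In *min-max labeled multicut*, edges of an undirected graph are deleted so as to disconnect given pairs of vertices. In *min-max labeled 2CNF deletion*, clauses of a 2CNF formula on $n$ variables are deleted so as to make it satisfiable. Both problems minimize the largest deleted weight of any color.

**Corollary 11.** *Both problems have randomized $\Phi$-approximation algorithms running in time $n^{O(\kappa)}$.*

*Proof.* As before, we treat the case of optimum zero directly, and otherwise guess the optimum within a factor of two and scale the weights.

For multicut, delete an optimal solution and take each remaining connected component independently with probability $1/2$. This random set has load at most $\mathrm{OPT}$ and separates each pair with probability $1/2$. Apply Theorem 10, and delete every edge that crosses one of the resulting sets.

For 2CNF deletion, use the implication graph, in which a clause $x\vee y$ gives arcs $(\bar x,y)$ and $(\bar y,x)$ carrying its weights. The set of true literals of an optimal assignment has load $2\,\mathrm{OPT}$ and separates every literal from its negation. Apply Theorem 10 to these pairs, and delete every clause that has an arc leaving one of the resulting sets. No literal is then in the same strongly connected component as its negation, so the remaining formula is satisfiable [2].

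In both cases, the deleted weight of each color is $O(QP\log n)\cdot\mathrm{OPT}$. □
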